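# Worst-Case Exponents for the Penalty-Perturbation Approximation of Decomposable Convex Polynomial and Bilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A program with $n$ nonlinear and $N$ linear variables can be approximated by a differentiable problem in the nonlinear variables alone, using a quadratic penalty of weight $M$ and a quadratic perturbation of weight $\varepsilon$. Wakahara, Fukushima and Ibaraki showed that the error is $O(\varepsilon+1/M)$ near a regular solution. We examine how far this result extends to solvable problems whose nonlinear variables range over a compact set.

For convex polynomial data of degree at most $d$ ($d$ even), with no regularity assumption, the error is $O(\varepsilon^{1/(d^n-1)}+M^{-1/(2d^n-1)})$. Neither exponent depends on $N$, and neither can be increased. If Lagrange multipliers exist, their estimates converge to the least-norm multiplier when $\varepsilon^{d^n}M^{d^n-1}\to0$, and this condition cannot be weakened.

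When the constraint matrix depends on the nonlinear variables, the two parameters can no longer be chosen independently. For bilinear constraints over a polytope and $N>n$, we study the critical exponent $\theta$ above which $M=\varepsilon^{-\theta}$ guarantees convergence of the optimal values. It lies between $2\lceil N/n\rceil^n+1$ and $(17N/n)^n$, and it equals $2N+1$ when $n=1$. The lower bound comes from a problem with a unique, regular solution.

## 1. Introduction

In many optimization models most of the variables enter linearly. With nonlinear variables $x\in R^n$, $n\ge1$, and linear variables $y\in R^N$, such a model reads

$$
\begin{array}{ll}
\text{minimize} & f(x)+c^Ty\\
\text{subject to} & g(x)+A^Ty\le b,\quad x\in X=\{x\mid h(x)\le0\}.
\end{array}\tag{1.1}
$$

Wakahara, Fukushima and Ibaraki [15] replace it by

$$
\begin{array}{ll}
\text{minimize} & f(x)+c^Ty+\dfrac{\varepsilon}{2}\|y\|^2+\dfrac M2\|(g(x)+A^Ty-b)_+\|^2\\
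\text{subject to} & x\in X,
\end{array}\tag{1.2}
$$

where $(\cdot)_+$ is the componentwise positive part. Minimizing over $y$ leaves a differentiable function of $x$.

Call a solution *regular* if it satisfies the second-order sufficient conditions, linear independence of the active gradients and strict complementarity. Theorem 3.2 of [15] shows that (1.2) has a Kuhn-Tucker solution within $O(\varepsilon+1/M)$ of a regular solution of (1.1). The order of this error does not involve $N$, and no relation between $\varepsilon$ and $M$ is required. Our aim is to find where these two properties end.

We first drop regularity and take the data to be convex polynomials of degree at most $d$, a class that includes the convex quadratic data tested in [15]. We obtain the exact worst-case order of the error in both parameters (Theorems 3.1 and 4.1). The order deteriorates exponentially with $n$, but both properties survive for the primal solution. The multipliers behave differently: they may diverge if $M$ grows too fast, and we find the exact threshold (Theorems 3.2 and 4.2).

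Several earlier results bear on this part. For linear programs, a small perturbation selects the least-norm solution exactly [10]. Friedlander and Tseng [6] bound the perturbation error of a convex program in terms of an assumed growth exponent. The classical analysis of combined penalty and perturbation obtains the least-norm solution under conditions such as $\varepsilon M\to\infty$ [14]; we need no such condition.

Error bounds for convex quadratic inequalities are due to Wang and Pang [16]. For convex polynomial inequalities in $m$ variables, the best general exponent known to us is that of Borwein, Li and Yao [4], the reciprocal of

$$
\min\Bigl\{\tfrac12\bigl((2d-1)^m+1\bigr),\ \tbinom{m-1}{\lfloor (m-1)/2\rfloor}d^m\Bigr\}.
$$

For (1.1) one has $m=n+N$. Lemma 3.2 replaces this quantity by $d^n$.

We next let $A$ depend affinely on $x$. The reduction to a differentiable problem still works, so this is a natural extension of [15]. A related barrier method was studied in [3] under Slater's condition for every $x$. We show that, for global solutions, both properties are now lost. Even if the solution is unique and regular, the optimal value of (1.2) can tend to $-\infty$ whenever

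$$
1\le M\le\tfrac12\,\varepsilon^{-(2\lceil N/n\rceil^n+1)}.
$$

For $N>n$, this exponent is the worst possible when $n=1$, and it is within a factor $17^n$ of the worst possible in general (Theorems 5.1 and 5.2).

General effective Łojasiewicz inequalities [2, 9], applied directly, give bounds exponential in $n+N$. To obtain the order $N^n$ we use deformation and a multihomogeneous root count, in the spirit of Jeronimo, Perrucci and Tsigaridas [8]. Our examples are built from chains of power inequalities, a device familiar from [4, 9] and from the Masser-Philippon example in [5].

Section 2 fixes the notation. Section 3 proves the error bounds for convex polynomial data, and Section 4 gives the problems that attain them. Section 5 treats a variable matrix, and Section 6 states what remains open.

## 2. Formulation and Basic Properties

Throughout, we assume that the data are continuous, that $X$ is compact, and that (1.1) has an optimal solution. Put

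$$
F(x,y)=f(x)+c^Ty,\qquad G(x,y)=g(x)+A^Ty-b,\qquad \pi(x,y)=x,\qquad \delta=1/M .
$$

Let $\Omega$, $S$ and $v^*$ be the feasible set, the solution set and the optimal value of (1.1). Let $v(\varepsilon,M)$ be the optimal value of (1.2). It is attained, since the objective is coercive in $y$.

We write $w=(x,y)$ for an arbitrary global solution of (1.2) and $\bar w$ for a nearest point of $S$. We also put

$$
z=G(w)_+,\qquad u=Mz,\qquad e=\|w-\bar w\| .
$$

Thus $u$ is the multiplier estimate of [15]. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the problem, but not on $\varepsilon$, $\delta$ or the choice of $w$.

We use Hoffman's bound [7]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of its inequalities, and the constant depends only on the coefficient matrix.

**Lemma 2.1** *For $0<\varepsilon,\delta\le1$, the solutions $w$ lie in a bounded set. As $(\varepsilon,\delta)\to0$, we have $e\to0$ and $v(\varepsilon,M)\to v^*$.*

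**Proof.** Linear programming duality at an optimal $x$ gives $u^0\ge0$ with $Au^0=-c$. Hence

$$
c^Ty\ge-(u^0)^T(b-g(x)+z)\ge-C-C\|z\| .
$$

Comparison with a fixed point of $S$ gives

$$
F(w)+\frac{\|z\|^2}{2\delta}\le v(\varepsilon,M)\le v^*+C\varepsilon. \tag{2.1}
$$

It follows that $\|z\|\le C\sqrt\delta$ and that $c^Ty$ is bounded.

The vector $y$ is the point of least norm in

$$
\{y'\mid A^Ty'\le b-g(x)+z,\ c^Ty'\le c^Ty\}.
$$

Hoffman's bound at $y'=0$ shows that $y$ is bounded. Every cluster point of $w$ is feasible, and (2.1) gives the remaining assertions. □

## 3. Error Bounds

In this section and the next, $f$ and the components of $g$ and $h$ are convex polynomials of degree at most $d$, where $d\ge2$ is even. Define

$$
k=n-\dim\pi(\Omega),\qquad l=\dim\pi(\Omega)-\dim\pi(S),\qquad P=d^k,\qquad Q=d^l,
$$

and

$$
\eta(\varepsilon,\delta)=\varepsilon^{1/(Q-1)}+\delta^{1/((2P-1)Q)} . \tag{3.1}
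$$

The first term of (3.1) is omitted when $l=0$. Let $y^\dagger$ be the unique vector of least norm among the $y$-parts of points of $S$.

Recall that a finite convex function which is constant on a line is constant on every parallel line [13, Section 8]. The first lemma is essentially known (see [17]), and we include its short proof.

**Lemma 3.1** *Let $q\ge0$ be a convex polynomial of degree at most $d$ on an affine space $V$, with nonempty zero set $Z$. Then $Z$ is affine, and $\operatorname{dist}(a,Z)\le Cq(a)^{1/d}$ on each bounded subset of $V$.*

**Proof.** The set $Z$ is convex, and a polynomial vanishing on a segment vanishes on its line. So $Z$ is affine, and $q$ is invariant under translations along $Z$.

Fix $a_0\in Z$. By compactness, $q(a_0+p)\ge\kappa$ for all unit directions $p$ of $V$ orthogonal to $Z$. By convexity, $q(a_0+tp)$ is nondecreasing for $t\ge0$, which settles the case $t\ge1$.

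Let $0<t\le1$. On $[0,1]$, the polynomial $\tau\mapsto q(a_0+\tau tp)$ lies between $0$ and $q(a_0+tp)$. Its coefficients are therefore at most $Cq(a_0+tp)$ in modulus. Evaluating at $\tau=1/t$ gives $\kappa\le Ct^{-d}q(a_0+tp)$. □

The next proof follows the reduction scheme of [16]. The additional observation is that each loss in the exponent uses up a dimension of the $x$-space.

**Lemma 3.2** *Let each of finitely many functions $q_i$ be a convex polynomial in $x$ of degree at most $d$ plus a linear function of $y$. Let $V\subset R^{n+N}$ be affine, and suppose that $Z=\{a\in V\mid q_i(a)\le0\ \forall i\}$ is nonempty. Put $r(a)=\max_i q_i(a)_+$ and $m=\dim\pi(V)-\dim\pi(Z)$. Then, on each bounded subset of $V$,*

$$
\operatorname{dist}(a,Z)\le C\,r(a)^{1/d^m}.
$$

**Proof.** We use induction on $\dim V$. Discard the functions that are constant on $V$. If none remains, then $Z=V$.

If some $a^0\in V$ has $q_i(a^0)\le-\sigma<0$ for all remaining $i$, then $(\sigma a+r(a)a^0)/(\sigma+r(a))\in Z$. Thus $\operatorname{dist}(a,Z)\le Cr(a)$, which suffices.

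Otherwise, the convex theorem of the alternative [13, Theorem 21.1] gives a nonzero $\lambda\ge0$ such that $q=\sum\lambda_iq_i\ge0$ on $V$. On $Z$ we have $q=0$, and $q_i=0$ whenever $\lambda_i>0$. There are two cases.

(i) Suppose that $q$ is not identically zero on $V$. Let $V_1$ be its zero set in $V$. By Lemma 3.1, $V_1$ is affine and $\operatorname{dist}(a,V_1)\le Cr(a)^{1/d}$. Any $a_0\in Z$ minimizes $q$ on $V$, so

$$
q(a)=q(a)-q(a_0)-\nabla q(a_0)^T(a-a_0),\qquad a\in V.
$$

The right-hand side depends only on $\pi(a)$. Hence $\dim\pi(V_1)<\dim\pi(V)$.

(ii) Suppose that $q=0$ on $V$. Choose $i$ with $\lambda_i>0$. On $V$ we have $\lambda_iq_i=-\sum_{j\ne i}\lambda_jq_j$, so $q_i$ is affine there and $|q_i|\le Cr$. Since $q_i$ is not constant, $V_1=\{a\in V\mid q_i(a)=0\}$ is a hyperplane of $V$, and $\operatorname{dist}(a,V_1)\le Cr(a)$.

In both cases $Z\subset V_1\subsetneq V$. The projection $a_1$ of $a$ onto $V_1$ stays bounded and satisfies $r(a_1)\le r(a)+C\|a-a_1\|$. Applying the induction hypothesis to $V_1$ and $a_1$ completes the proof. □

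The following lemma identifies the limit of $y$ without any relation between $\varepsilon$ and $\delta$. It combines a translation argument from parametric convex programming [1] with Hoffman's bound on a multiplier set, as in upper Lipschitz stability theory [12].

**Lemma 3.3** *For all sufficiently small $\varepsilon$ and $\delta$, we have $\|y-y^\dagger\|\le Ce$.*

**Proof.** Let $q_i$ run through $F-v^*$ and the components of $G$ and $h$. Let $J$ index those that do not vanish identically on $S$, and choose $w^0\in S$ with $q_i(w^0)<0$ for all $i\in J$. Let $W$ be the linear space parallel to the affine hull of $S$. For $i\notin J$, the polynomial $q_i$ vanishes on this hull and is therefore invariant under translations in $W$.

Put $\zeta_i=q_i(w)_+\le Ce$. By this invariance and the optimality of $w$ in (1.2), $w$ solves

$$
\text{minimize }\tfrac12\|y'\|^2\quad\text{subject to}\quad w'=(x',y')\in w+W,\quad q_i(w')\le\zeta_i\ \ (i\in J).
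$$

For small $e$, the point $w^0+w-\bar w$ satisfies these inequalities with a uniform positive margin. Hence there are uniformly bounded multipliers $\mu_i\ge0$, $i\in J$, such that

$$
\mu_iq_i(w)=\mu_i\zeta_i,\qquad p:=(0,y)+\sum\mu_i\nabla q_i(w)\in W^\perp .
$$

Fix $w^\dagger\in S$ with $y$-part $y^\dagger$. The same argument on $S$ shows that the polyhedron

$$
\Lambda=\Bigl\{\mu'\ge0\ \Big|\ \sum\mu_i'q_i(w^\dagger)=0,\ \ p':=(0,y^\dagger)+\sum\mu_i'\nabla q_i(w^\dagger)\in W^\perp\Bigr\}
$$

is nonempty. Define

$$
\beta_i=q_i(w^\dagger)-q_i(w)-\nabla q_i(w)^T(w^\dagger-w)\ge0,
$$

$$
\Gamma=\|y-y^\dagger\|^2+\sum\mu_i\bigl(\beta_i-q_i(w^\dagger)\bigr).
$$

The quantity $\Gamma$ is bounded, and all its terms are nonnegative.

We have $\|\nabla q_i(w)-\nabla q_i(w^\dagger)\|^2\le C\beta_i$. To see this, take a gradient step with a small fixed step size from $w^\dagger$ for the nonnegative function $q_i(\cdot)-q_i(w)-\nabla q_i(w)^T(\cdot-w)$.

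Consequently $\mu$ violates the conditions defining $\Lambda$ by at most $C\sqrt\Gamma$. Hoffman's bound gives $\mu'\in\Lambda$ with

$$
\|\mu-\mu'\|+\|p-p'\|\le C\sqrt\Gamma .
$$

Convexity gives $\sum\mu_i'\nabla q_i(w^\dagger)^T(w-w^\dagger)\le\sum\mu_i'\zeta_i$. Since $\bar w-w^\dagger\in W$, we obtain

$$
\Gamma+\sum(\mu_i-\mu_i')\zeta_i\le(p-p')^T(w-w^\dagger)=(p-p')^T(w-\bar w)\le Ce\sqrt\Gamma .
$$

Thus $\Gamma\le Ce\sqrt\Gamma$, and the assertion follows. □

**Theorem 3.1** *For all sufficiently small $\varepsilon,\delta>0$, every solution $w=(x,y)$ of (1.2) satisfies*

$$
\operatorname{dist}(w,S)+\|y-y^\dagger\|\le C\eta(\varepsilon,\delta)\le C\bigl(\varepsilon^{1/(d^n-1)}+\delta^{1/(2d^n-1)}\bigr).
$$

**Proof.** Let $w'$ be the projection of $w$ onto $\Omega$, and put $s=\|w-w'\|$. Apply Lemma 3.2 first to $\Omega$ in the whole space, and then to $S$ in the affine hull of $\Omega$. This gives

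$$
s^P\le C\|z\|,\qquad \operatorname{dist}(w',S)^Q\le C(F(w')-v^*).
$$

Comparing $w$ with $\bar w$ in (1.2), and using $|F(w)-F(w')|\le Cs$, we get

$$
F(w')-v^*+\frac{\|z\|^2}{2\delta}\le C(s+\varepsilon e).
$$

Since $F(w')\ge v^*$, it follows that

$$
e^Q\le C(s+\varepsilon e),\qquad s^{2P}\le C\delta(s+\varepsilon e).
$$

If $\varepsilon e\le s$, then $s\le C\delta^{1/(2P-1)}$ and $e\le Cs^{1/Q}$. If $\varepsilon e>s$, then $e^{Q-1}\le C\varepsilon$, which is impossible for small $\varepsilon$ when $Q=1$. Hence $e\le C\eta$. Lemma 3.3 and the inequality $k+l\le n$ finish the proof. □

We turn to the multipliers. Put

$$
U=\{u'\ge0\mid F+(u')^TG\ge v^*\text{ on }X\times R^N\},\qquad D=d^n,\qquad \omega=\varepsilon^DM^{D-1}.
$$

**Theorem 3.2** *Suppose that $U$ is nonempty, and let $u^\dagger$ be its point of least norm. If $\varepsilon\to0$, $M\to\infty$ and $\omega\to0$, then $u\to u^\dagger$.*

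**Proof.** At $w$, the objective of (1.2) has the same gradient as the convex function $F+u^TG+\frac\varepsilon2\|y\|^2$. So $w$ minimizes the latter on $X\times R^N$. Comparing with $\bar w$ and using $u^TG(w)=\delta\|u\|^2$, we find

$$
F(w)-v^*+\delta\|u\|^2\le C\varepsilon e. \tag{3.2}
$$

Also $F(w)-v^*\ge-\delta(u^\dagger)^Tu$. Therefore

$$
\|u\|^2\le\|u^\dagger\|\,\|u\|+C\varepsilon e/\delta . \tag{3.3}
$$

In particular, $\|z\|=\delta\|u\|\le C(\delta+\varepsilon e)$. With (3.2), Lemma 3.2 applied to $S$ in the whole space gives $e^D\le C(\delta+\varepsilon e)$. Hence $e\le C(\delta^{1/D}+\varepsilon^{1/(D-1)})$, and

$$
\varepsilon e/\delta\le C\bigl(\omega^{1/D}+\omega^{1/(D-1)}\bigr)\to0 .
$$

By (3.3), $\limsup\|u\|\le\|u^\dagger\|$.

For each fixed $w'\in X\times R^N$,

$$
F(w')+u^TG(w')+\tfrac\varepsilon2\|y'\|^2\ge F(w)\to v^* .
$$

So every cluster point of $u$ lies in $U$, and it must equal $u^\dagger$. □

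## 4. Worst-Case Problems

We now show that neither theorem of Section 3 can be improved. The following lemma describes the stationarity equations of a penalized chain.

**Lemma 4.1** *Let $m\ge1$ and $\mu_{m+1}>0$, and suppose that*

$$
\mu_i=(\xi_i^d-\xi_{i-1})_+/\delta,\qquad d\,\xi_i^{d-1}\mu_i=\mu_{i+1},\qquad i=1,\dots,m.
$$

*Then $\xi_i>0$ and $\mu_i>0$ for $i=1,\dots,m$, and*

$$
\xi_0+\delta\mu_1\le\xi_m^{\,d^m},\qquad \mu_{m+1}\le d^m\mu_1\,\xi_m^{\,d^m-1}.
$$

**Proof.** Positivity follows by downward induction, because $d-1$ is odd. Thus $\xi_i^d=\xi_{i-1}+\delta\mu_i$, and $\xi_i\le\xi_m^{d^{m-i}}$. This gives the first inequality. Multiplying the equations $d\xi_i^{d-1}\mu_i=\mu_{i+1}$ gives the second. □

Given integers $k,l\ge0$ with $k+l\le n$, take $X=[-1,1]^n$ and consider

$$
\begin{array}{ll}
\text{minimize} & -y_1+\tfrac14y_2\\
\text{subject to} & x_i^d\le x_{i-1}\ \ (i=1,\dots,k),\qquad y_1\le x_k,\qquad y_2\ge0,\\
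& \xi_i^d\le\xi_{i-1}\ \ (i=1,\dots,l),\qquad y_3\ge1-\xi_l,\qquad x\in X.
\end{array}\tag{4.1}
$$

Here $x_0=0$, $\xi_0=y_1+y_2$, and $\xi_i=x_{k+i}$ for $i\ge1$. All constraints except $x\in X$ are penalized. The penalty loosens the first chain, the resulting slack enters the second chain, and the perturbation pushes the second chain to its end.

**Theorem 4.1** *Problem (4.1) has the prescribed values of $k$ and $l$. For all sufficiently small $\varepsilon,\delta>0$, every solution of its approximate problem satisfies*

$$
\operatorname{dist}(w,S)\ge\kappa\,\eta(\varepsilon,\delta).
$$

**Proof.** Feasibility forces $x_1=\dots=x_k=0$. Since $y_2$ can be large, the other coordinates of $x$ range over a set with nonempty interior. A feasible point is optimal exactly when $y_1=y_2=0$, and then $\xi_1=\dots=\xi_l=0$. This proves the first assertion and shows that $y^\dagger=(0,0,1)$.

By Theorem 3.1, $y\to y^\dagger$ and $x_1,\dots,x_{k+l}\to0$. The partial derivatives of the objective of (1.2) in these variables therefore vanish.

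Let $\lambda_1,\dots,\lambda_{k+1}$ be the components of $u$ belonging to the first chain and to $y_1\le x_k$. Let $\mu_1,\dots,\mu_{l+1}$ be those belonging to the second chain and to $y_3\ge1-\xi_l$. Stationarity in $y$ reads

$$
\lambda_{k+1}=1-\varepsilon y_1+\mu_1,\qquad
\mu_1+(-y_2)_+/\delta=\tfrac14+\varepsilon y_2,\qquad
\mu_{l+1}=\varepsilon y_3 .
$$

Thus $\mu_{l+1}\ge\varepsilon/2$, $\mu_1\le1/2$, $\lambda_{k+1}\ge1/2$ and $y_2\ge-\delta/4$. Since $y_1=x_k+\delta\lambda_{k+1}$, we have $\xi_0\ge x_k+\delta/4$.

If $k\ge1$, Lemma 4.1 applied to the first chain gives $\delta\lambda_1\le x_k^P$ and $1/2\le d^k\lambda_1x_k^{P-1}$. Hence $x_k^{2P-1}\ge\kappa\delta$. For every $k\ge0$ we conclude that

$$
\xi_0\ge\kappa\delta^{1/(2P-1)} .
$$

If $l\ge1$, the lemma applied to the second chain gives $\xi_l^Q\ge\xi_0$ and $\xi_l^{Q-1}\ge\kappa\varepsilon$. In all cases $\xi_l\ge\kappa\eta$, whereas $\xi_l=0$ on $S$. □

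The choices $(k,l)=(0,n)$ and $(k,l)=(n,0)$ show, respectively, that the exponents $1/(d^n-1)$ and $1/(2d^n-1)$ are best possible. The lower bound holds for all small parameter pairs, so no rule linking $\varepsilon$ and $M$ avoids it. Slater's condition implies $k=0$, and it holds in (4.1) when $k=0$. Under that condition the worst-case order is therefore exactly $\varepsilon^{1/(d^n-1)}+\delta^{1/d^n}$.

**Theorem 4.2** *For every $n$ and every even $d\ge2$, there is a problem with $N=1$ and $u^\dagger=0$ such that $\|u\|\ge\kappa\,\omega^{1/(2D-1)}$ for all sufficiently small $\varepsilon,\delta>0$. For this problem, as $(\varepsilon,\delta)\to0$, we have $u\to u^\dagger$ if and only if $\omega\to0$.*

**Proof.** Take the zero objective, $X=[-1,1]^n$, and the constraints

$$
x_i^d\le x_{i-1}\ \ (i=1,\dots,n),\qquad y\ge1-x_n,
$$

with $x_0=0$. Clearly $0\in U$.

By Theorem 3.1, $x\to0$ and $y\to1$. Stationarity gives $u_{n+1}=\varepsilon y\ge\varepsilon/2$, and Lemma 4.1 yields $\varepsilon\le C\|u\|x_n^{D-1}$. Lemma 3.2 gives $x_n^D\le C\|z\|=C\delta\|u\|$. Hence

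$$
\varepsilon^D\le C\delta^{D-1}\|u\|^{2D-1}.
$$

This is the stated bound. The converse implication is Theorem 3.2. □

## 5. Problem with a Variable Matrix

We now consider

$$
\begin{array}{ll}
\text{minimize} & f(x)+c^Ty\\
\text{subject to} & g(x)+A(x)^Ty\le b,\quad x\in X,
\end{array}\tag{5.1}
$$

where $g$ and $A$ are affine in $x$, $X$ is a polytope, and $f$ is continuous. We still assume that an optimal solution exists. The approximate problem is (1.2) with $A(x)$ in place of $A$, and we keep the notation of Section 2.

Let $\theta(n,N)$ be the infimum of those $\theta>0$ for which

$$
v(\varepsilon,\varepsilon^{-\theta})\to v^*\qquad(\varepsilon\to0)
$$

holds for every such problem, with any number of constraints. If $A$ were constant, every $\theta>0$ would do, by Lemma 2.1.

Let $N>n$ and $m=\lceil N/n\rceil$. Name one linear variable $y_0$, and name $n(m-1)$ of the others $y_{it}$, for $i=1,\dots,n$ and $t=1,\dots,m-1$. This is possible because $n(m-1)<N$. Let $y'$ run through all $N-1$ linear variables other than $y_0$. With $X=[-1,1]^n$ and $x_{n+1}=0$, consider

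$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^nx_i-y_0+\sum_{y'}(y'+2x_1)\\
\text{subject to} & x_1y_0\ge1,\qquad y'+2x_1\ge0\ \text{ for all }y',\qquad x\in X,\\
& x_i\le y_{i1},\quad x_iy_{it}\le y_{i,t+1}\ (1\le t\le m-2),\quad x_iy_{i,m-1}\le x_{i+1}\quad(1\le i\le n).
\end{array}\tag{5.2}
$$

**Theorem 5.1** *Problem (5.2) has a unique optimal solution. This solution is regular and has $x_1=-1$. Nevertheless, if $\varepsilon\to0$ and*

$$
1\le M\le\tfrac12\,\varepsilon^{-(2m^n+1)},
$$

*then $v(\varepsilon,M)\to-\infty$, and the global solutions of the approximate problem satisfy $\liminf x_1\ge0$.*

**Proof.** If $x_i>0$, the last line of (5.2) gives $x_{i+1}\ge x_i^m>0$. Since $x_{n+1}=0$, every feasible point has $x_1\le0$. The first constraint then gives $x_1<0$ and $-y_0\ge1$. The objective is thus at least $1-n$, with equality only at

$$
x=(-1,\dots,-1),\qquad y_0=-1,\qquad y'=2 .
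$$

This point is feasible and satisfies the last line of (5.2) strictly.

Its active constraints are $1-x_1y_0\le0$, the constraints $-y'-2x_1\le0$, and the bounds $-x_i-1\le0$. Their $n+N$ gradients are linearly independent. The multiplier of the bound on $x_1$ is $2$, and the other active multipliers are $1$. Strict complementarity holds and the critical cone is $\{0\}$, so the solution is regular.

Now take

$$
x_i=\varepsilon^{m^{i-1}},\qquad y_0=1/\varepsilon,\qquad y_{it}=x_i^t,
$$

and set the remaining variables to zero. The only violated constraint is $x_ny_{n,m-1}\le0$, and its violation is $\varepsilon^{m^n}$. Therefore

$$
v(\varepsilon,M)\le-\frac1{2\varepsilon}+\frac M2\varepsilon^{2m^n}+C\varepsilon\le-\frac1{4\varepsilon}+C\varepsilon .
$$

Finally, fix $\tau>0$. If $x_1\le-\tau$ and $M\ge1$, then

$$
-y_0+\tfrac M2(1-x_1y_0)_+^2\ge-\frac1{2\tau^2}.
$$

Each term $y'+2x_1$, together with its penalty, is at least $-1/2$. The approximate objective is thus bounded below on $\{x_1\le-\tau\}$, uniformly in the parameters. For small $\varepsilon$, no global solution lies there. □

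A similar loss occurs even when the linear program in $y$ is solvable for every $x$. Take $X=[0,1]^n$, any $m\ge2$, and the $n(m-1)+2$ linear variables $s$, $y_0$ and $y_{it}$. With $y_{i0}=s$ and $x_{n+1}=0$, minimize $-s$ subject to

$$
s\le x_1y_0,\qquad x_iy_{i,t-1}\le y_{it}\ \ (1\le t<m),\qquad x_iy_{i,m-1}\le x_{i+1}s\qquad(1\le i\le n).
$$

The argument above excludes $s>0$, and the zero vector is feasible. So the optimal value is $0$ for every $x$.

Put $x_i=\tau^{m^{i-1}}$, $y_0=s/\tau$ and $y_{it}=sx_i^t$, with $0<\tau\le1$, and minimize over $s>0$. This gives

$$
v(\varepsilon,M)\le-\tfrac12\bigl(N\varepsilon\tau^{-2}+M\tau^{2m^n}\bigr)^{-1}.
$$

If $M=\varepsilon^{-\theta}$ with $0<\theta<m^n$, choose $\tau^2=\varepsilon^\sigma$ with $\theta/m^n<\sigma<1$. Again $v(\varepsilon,M)\to-\infty$.

We next bound $\theta(n,N)$ from above. In the following two lemmas, $X$ is a nonempty polytope. The finitely many functions $B_i(x,y)$ are affine in each of $x$ and $y$ separately, and we assume that

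$$
r(x,y):=\max_iB_i(x,y)>0\qquad\text{on }X\times R^N. \tag{5.3}
$$

We use the multihomogeneous Bézout bound [11] in the following form. Divide the unknowns of a square polynomial system into groups of sizes $n_j$, and let equation $i$ have degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_j\alpha_j^{n_j}$ in $\prod_i\sum_jd_{ij}\alpha_j$.

**Lemma 5.1** *Let $H=2^{n-1}\binom{2N+n+1}{n}$. Under (5.3),*

$$
r(x,y)\ge\kappa(1+\|y\|)^{-(H-1)}\qquad\text{on }X\times R^N .
$$

**Proof.** For $T\ge1$, put

$$
\rho^*(T)=\min\{r(x,y)\mid x\in X,\ \|y\|_\infty\le T\}.
$$

This function is positive and nonincreasing. We show that it satisfies polynomial equations of degree at most $H$.

Let $\chi_i(x,y,\rho,T)$ run through the functions $B_i-\rho$, the functions $\pm y_j-T$, and the affine functions defining $X$. For small vectors $\sigma$ and $\sigma'$ with positive components, consider

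$$
\text{minimize}_{x,y,\rho}\ \ \rho+(\sigma')^T(x,y,\rho)\qquad\text{subject to}\quad\chi_i\le\sigma_i\ \ \forall i. \tag{5.4}
$$

This problem has a solution. For fixed $T$, its $\rho$-component tends to $\rho^*(T)$ as $(\sigma,\sigma')\to0$, by compactness.

The Mangasarian-Fromovitz condition holds in (5.4): move $(x,y)$ toward a point satisfying the linear constraints strictly, and increase $\rho$ fast enough. By the Kuhn-Tucker and Carathéodory theorems, a solution satisfies

$$
\chi_i=\sigma_i\ \ (i\in I),\qquad -\nabla_{(x,y,\rho)}\Bigl(\rho+\sum_{i\in I}\mu_i\chi_i\Bigr)=\sigma' \tag{5.5}
$$

for some $\mu$ and some set $I$ of size $p\le n+N+1$.

Regard (5.5) as a system in the complex unknowns $(x,y,\rho,T,\mu)$. It has one more unknown than equations. The critical values of a complex polynomial map lie in a proper algebraic subset of its target. We can therefore choose a sequence of positive real vectors $(\sigma,\sigma')\to0$ such that, for every $I$, the solution set of (5.5) is empty or a smooth algebraic curve.

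Fix one member of the sequence and one $I$. The Zariski closure of the projection of this solution set to the $(T,\rho)$-plane consists of a plane curve, possibly empty, and finitely many points. Add to (5.5) the equation of a generic line in that plane. The resulting square system has finitely many solutions, and their number is at least the degree of the plane curve.

Group the unknowns as $x$, $(y,\rho,T)$ and $\mu$. The degrees are bounded as follows.

| Equations | Number | Degrees |
|---|---|---|
| active constraints | $p$ | $(1,1,0)$ |
| derivatives in $x$ | $n$ | $(0,1,1)$ |
| derivatives in $y$ | $N$ | $(1,0,1)$ |
| derivative in $\rho$ | $1$ | $(0,0,1)$ |
| line | $1$ | $(0,1,0)$ |

The Bézout bound is the coefficient of $\alpha^n\beta^{N+2}\gamma^p$ in

$$
(\alpha+\beta)^p(\beta+\gamma)^n(\alpha+\gamma)^N\beta\gamma .
$$

The factors supplying $\alpha$ can be chosen in $\binom{p+N}{n}$ ways. The power of $\beta$ required from $(\beta+\gamma)^n$ is then fixed, leaving at most $2^{n-1}$ choices. So the coefficient is at most $H$.

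We thus obtain a nonzero polynomial in $(T,\rho)$, of degree at most $H$, that vanishes on the projection except at finitely many points. Normalize its coefficient vector to length one. Along a subsequence, these polynomials converge, for every $I$, to nonzero polynomials $\Psi_I$ of degree at most $H$.

The exceptional points exclude only countably many values of $T$. For every other $T\ge1$, passage to the limit gives $\Psi_I(T,\rho^*(T))=0$ for some $I$. Since $\rho^*(T)>0$, we may divide $\Psi_I$ by the largest possible power of $\rho$ and write the quotient as

$$
\psi_0(T)+\rho\,\psi_1(T,\rho),\qquad \psi_0\not\equiv0,\qquad \deg\psi_1\le H-1 .
$$

For large $T$ we have $|\psi_0(T)|\ge\kappa$ and $|\psi_1(T,\rho^*(T))|\le CT^{H-1}$. Hence $\rho^*(T)\ge\kappa T^{-(H-1)}$. By monotonicity, this extends to every $T\ge1$ after decreasing $\kappa$. □

**Lemma 5.2** *If $n=1$, then under (5.3) we have $r(x,y)\ge\kappa(1+\|y\|)^{-N}$ on $X\times R^N$.*

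**Proof.** Suppose not. Then there are points $(x_\nu,y_\nu)$ such that $r_\nu T_\nu^N\to0$, where $r_\nu=r(x_\nu,y_\nu)$ and $T_\nu=1+\|y_\nu\|$. By (5.3), $T_\nu\to\infty$. After passing to a subsequence and translating, we may assume that $x_\nu\to0\in X$.

The polyhedral function $r(0,\cdot)$ has a positive minimum, and $r(0,y_\nu)\le r_\nu+C|x_\nu|T_\nu$. Thus $|x_\nu|\ge\kappa/T_\nu$. To reach a contradiction, it suffices to prove that

$$
r_\nu\ge\kappa|x_\nu|^N \tag{5.6}
$$

along a subsequence.

Choose a minimal infeasible subsystem of $B_i(x_\nu,\cdot)\le0$, and write its left-hand side as $B_I(x,y)=L(x)y+q(x)$. Suppose it has $t+1$ rows. By Farkas' lemma and minimality, $L(x_\nu)$ has rank $t\le N$, and its left kernel is spanned by a positive vector whose product with $q(x_\nu)$ is positive.

Up to a common sign, such a vector is given by the signed maximal minors of $t$ independent columns. (For $t=0$ it is the number $1$.) Along a subsequence, the rows, the columns and the sign are fixed. We obtain a vector $\lambda(x)$ of polynomials of degree at most $t$, with $\lambda(x_\nu)>0$, such that

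$$
0<\lambda(x_\nu)^Tq(x_\nu)=\lambda(x_\nu)^TB_I(x_\nu,y_\nu)\le r_\nu\|\lambda(x_\nu)\|_1 . \tag{5.7}
$$

A nonzero polynomial of degree at most $j$ has modulus at least $\kappa|x|^j$ near zero. So $\lambda(x_\nu)^Tq(x_\nu)\ge\kappa|x_\nu|^{t+1}$. This proves (5.6) if $t<N$. It also proves (5.6) if $\lambda(0)=0$, because then $\|\lambda(x_\nu)\|_1\le C|x_\nu|$.

In the remaining case, $t=N$ and $L(0)$ has full column rank. Hence $\|B_I(x_\nu,y_\nu)\|\to\infty$. All its components are at most $r_\nu$, so along a subsequence some fixed component $i$ is at most $-1$. Then (5.7) gives $Cr_\nu\ge\lambda_i(x_\nu)\ge\kappa|x_\nu|^N$. □

**Theorem 5.2** *For $N>n\ge1$,*

$$
2\Bigl\lceil\frac Nn\Bigr\rceil^n+1\ \le\ \theta(n,N)\ \le\ 2^n\binom{2N+n+1}{n}-1\ <\ \Bigl(\frac{17N}{n}\Bigr)^n .
$$

*Moreover, $\theta(1,N)=2N+1$ for $N\ge2$.*

**Proof.** The lower bound follows from Theorem 5.1.

For the upper bounds, let $E=H-1$, or $E=N$ when $n=1$. We show that $v(\varepsilon,M)\to v^*$ whenever $\varepsilon\to0$ and $M\varepsilon^{2E+1}\to\infty$. Comparison with an optimal solution gives $v(\varepsilon,M)\le v^*+C\varepsilon$.

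Suppose that $v(\varepsilon,M)\le v^*-3\tau$ along a sequence, for some $\tau>0$. We may assume that the corresponding solutions satisfy $x\to\hat x$. Let $X'$ be the intersection of $X$ with a cube centered at $\hat x$, so small that $|f-f(\hat x)|\le\tau$ on $X'$. Put $\alpha=v^*-f(\hat x)-2\tau$. Eventually $x\in X'$ and $c^Ty\le\alpha$.

The system $G(x',y')\le0$, $c^Ty'\le\alpha$ has no solution with $x'\in X'$, since such a solution would have objective value at most $v^*-\tau$. Lemma 5.1 or Lemma 5.2 therefore gives

$$
\|z\|\ge\kappa(1+\|y\|)^{-E}.
$$

On the other hand, the inequality

$$
c^Ty+\frac\varepsilon2\|y\|^2+\frac M2\|z\|^2\le C
$$

implies $\|y\|\le C/\varepsilon$ and $M\|z\|^2\le C/\varepsilon$. Together these estimates give $M\varepsilon^{2E+1}\le C$, a contradiction. Thus $\theta(n,N)\le2E+1$.

The last inequality of the theorem follows from $2N+n+1\le3N$, the bound $\binom{3N}{n}\le(3\exp(1)N/n)^n$, and $6\exp(1)<17$. □

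## 6. Conclusion

For a constant matrix and convex polynomial data over a compact set, we have found the exact worst-case order of the penalty-perturbation error. Its exponents are governed by the nonlinear variables alone. The primal solution needs no relation between the two parameters, while convergence of the multipliers places a sharp upper limit on the growth of $M$.

An affine dependence of the matrix on $x$ imposes a lower limit on that growth. For fixed $n$, the required exponent has order $N^n$, so the number of linear variables does matter. We have determined this exponent exactly only for $n=1$. For $n\ge2$ our bounds differ by a factor exponential in $n$, and its exact value remains open.
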